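# Stochastic periodic orbits at the collapse of self-induced stochastic resonance in FitzHugh-Nagumo systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-induced stochastic resonance, stronger noise produces a smaller periodic orbit. The distance matching condition predicts a critical noise strength at which the two transition positions meet and the period vanishes. In this paper, we determine what happens there for the cubic and piecewise linear FitzHugh-Nagumo systems, in the limit of small noise strength $\sigma$ with the timescale ratio $\varepsilon$ exponentially small in $1/\sigma$. We prove that two consecutive transition positions behave like independent escape positions conditioned to be in the right order. This gives the mean period with a relative error bounded by a power of $\varepsilon$, uniformly across the collapse. In the critical window, the transition positions form a random continued fraction with one parameter $A$, and the mean period is a ratio of Bessel functions. Distance matching places the collapse at $A=1$. However, the limiting autocorrelation of the sign of the centered slow variable keeps oscillating up to a sharp threshold $A_c$, with $1.728<A_c\le\sqrt3$. From $A_c$ on, its slowest mode is real.

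## I. Introduction

Weak noise can sustain almost periodic motion in a fast-slow system. As the slow variable drifts, it lowers a barrier until noise carries the fast variable across. Freidlin [1] described such oscillations, as well as noise-induced equilibria, by large deviation theory. Muratov *et al.* [2] named the mechanism self-induced stochastic resonance (SISR) and located the transitions by matching timescales. These descriptions have logarithmic accuracy. Zhu and Nakao [3] refined the matching rule to a distance matching condition (DMC), which agrees well with simulations of FitzHugh-Nagumo (FHN) systems.

The DMC also predicts that the two transition positions coincide at a critical noise strength, so that the orbit becomes a segment with zero period. For stronger noise they come in the wrong order, and no orbit can be built from them [3]. The system nevertheless keeps switching. What replaces the periodic orbit, and where does the oscillation actually stop?

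The closest earlier approaches use random switching between branches. Lim and Rinzel [4] obtained transition distributions and serial correlations semi-analytically, and Clausznitzer *et al.* [5] studied a two-state approximation of hair bundle dynamics. Formal reductions to switching processes are given in Refs. [6,7]. Once a two-state model is assumed, its steady state and the laws of its turning points are explicit; see, e.g., Monthus [8]. For the diffusion itself, Berglund [9] proved sharp transition times when the potential is modulated externally. In SISR, the modulation is driven by the transitions.

In this study, we answer both questions for the two FHN diffusions of Ref. [3], in the small-noise SISR scaling. We first obtain the stationary law of the transitions and the mean period, with errors that are powers of $\varepsilon$ on both sides of the collapse. We then derive the limit in the critical window and prove that it has a sharp oscillation threshold beyond the predicted collapse. To our knowledge, these results are new.

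Section II introduces the systems. Section III gives the uniform description of the orbit, Sec. IV treats the critical window, and Sec. V locates the threshold. Section VI contains conclusions and limitations. The proofs are in Appendices A–E.

## II. FitzHugh-Nagumo systems

We consider
$$dx=(f(x)-y)\,dt+\sqrt\sigma\,dB_t,\qquad dy=\varepsilon(x+a)\,dt, \tag{1}$$
where $B_t$ is a Brownian motion and either $f(x)=x-x^3/3$ or
$$f(x)=\begin{cases}5x,&|x|\le1,\\-10x+15\operatorname{sgn}x,&|x|>1.\end{cases}$$
For $|y|<f(1)$, the $x$-nullcline has branches $x_l<-1<x_m<1<x_r$. With $U(x;y)=xy-\int_0^xf$ and $\theta\in\{l,r\}$, the barriers and distances are
$$W_\theta(y)=2[U(x_m;y)-U(x_\theta;y)],\qquad S_\theta(y)=|x_m-x_\theta|.$$
Put $x_0=x_r(0)$ and $W_0=W_r(0)$. Then $(x_0,W_0)$ is $(\sqrt3,3/2)$ for the cubic system and $(3/2,15/2)$ for the piecewise linear system.

**Assumption H.** The numbers $a,b,c_1,c_2$ are fixed, with $0<b<f(1)$ and $x_r(b)>|a|$, and
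$$W_r(b)<c_1\le\sigma\ln(1/\varepsilon)\le c_2.$$

We write $I=[-b,b]$. In the oscillatory case $b$ may be arbitrarily close to the fold, and in the excitable case $1<|a|<x_0$ an endpoint of $I$ may be arbitrarily close to the equilibrium. The collapse occurs at $\sigma\ln(1/\varepsilon)\approx W_0$, and $c_2$ may exceed this value.

The state has label $\theta=l$ or $r$ according to whether it last visited $x\le-1$ or $x\ge1$. A *transition* is a change of label. The process is ergodic (Appendix B), and the *mean period* $T$ is the long-time average interval between $r\to l$ transitions.

We write $\mathbb E$ for the stationary expectation and $\mathbb E_0$ for the average over cycles (Palm expectation). Under $\mathbb E_0$, $Y_0$ is the value of $y$ at an $r\to l$ transition, and $Y_1,Y_2,\dots$ are the following transition positions. The time between transitions $n$ and $n+1$ is $\tau_n$.

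For frozen $y\in I$, let $M=e^{2U/\sigma}$ and $R=\int_{-1}^1M\,dx$. Let $q(x)=R^{-1}\int_{-1}^xM$ on $[-1,1]$, extended by $0$ on the left and $1$ on the right. Denote by $\langle\cdot\rangle_\theta$ the normalized average over $x\in\mathbb R$ with weight $\rho_l=(1-q)/M$ or $\rho_r=q/M$. Define
$$T_\theta=\frac{2R}{\sigma}\int\rho_\theta\,dx,\qquad v_\theta=|\langle x+a\rangle_\theta|,\qquad h_\theta=\frac1{\varepsilon v_\theta T_\theta}. \tag{2}$$
Here $T_\theta$ is the exact frozen mean first passage time between the two thresholds, and $h_\theta$ is an escape rate per unit of $y$. The DMC on the left branch is
$$\int_{y_*}^{f(1)}S_lh_l\,dy=S_l(y_*), \tag{3}$$
with $T_l$ replaced by the Kramers time and $v_l$ by $|x_l+a|$.

## III. Stochastic periodic orbit across the collapse

The DMC computes each transition position separately, from a fixed starting point. We do the same but keep the randomness. Let $\hat Y_l,\hat Y_r\in I$ be independent, with
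$$P(\hat Y_l<y)=e^{-\int_y^bh_l},\qquad P(\hat Y_r>y)=e^{-\int_{-b}^yh_r},\qquad |y|<b.$$
Thus $\hat Y_l$ has an atom at $-b$ and $\hat Y_r$ has one at $b$. Their expectations are written $E$.

**Theorem 1.** *Under Assumption H, there are $C,\kappa>0$ such that, for all sufficiently small $\sigma$ and all $\varphi\in C_b^2(\mathbb R^2)$,*
$$\Big|\mathbb E_0\varphi(Y_0,Y_1)-E\big[\varphi(\hat Y_r,\hat Y_l)\mid\hat Y_l<\hat Y_r\big]\Big|\le C\varepsilon^\kappa\|\varphi\|_{C^2}, \tag{4}$$
$$T=\big(1+O(\varepsilon^\kappa)\big)\,E\bigg[\int_{\hat Y_l}^{\hat Y_r}\Big(\frac1{\varepsilon v_l}+\frac1{\varepsilon v_r}\Big)dy\ \bigg|\ \hat Y_l<\hat Y_r\bigg]. \tag{5}$$

The wrongly ordered positions of Ref. [3] are therefore resolved by conditioning. The period is still the travel time along the two branches, averaged over the correctly ordered pairs. This remains true beyond the collapse, where such pairs are rare.

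## IV. Stochastic periodic orbit in the critical window

Let $T_0=2\pi e^{W_0/\sigma}/\sqrt{f'(0)|f'(x_0)|}$ be the Kramers time at $y=0$, and set
$$A_{\sigma,\varepsilon}=\frac{\sigma}{2x_0\varepsilon T_0\sqrt{x_0^2-a^2}},\qquad y_c=\frac{\sigma}{4x_0}\ln\frac{x_0+a}{x_0-a},\qquad t_c=\frac{\sigma}{2\varepsilon(x_0^2-a^2)}.$$
The *critical limit* is $\sigma\to0$ with $|a|<x_0$ fixed and $A_{\sigma,\varepsilon}\to A\in(0,\infty)$. Then $\sigma\ln(1/\varepsilon)\to W_0$, so Assumption H holds for small $b$. We rescale the slow variable as $z=2x_0(y-y_c)/\sigma$.

By Laplace's method, the ratio of the two sides of Eq. (3) tends to $Ae^{-z_*}$. The DMC therefore puts the left transition at $z=\ln A$ and, likewise, the right one at $z=-\ln A$. Its period is $4t_c\ln(1/A)$, which vanishes at $A=1$.

**Theorem 2.** *In the critical limit, the rescaled transition positions converge in finite-dimensional distributions to a sequence $(Z_n)$. The variables $X_n=\exp[(-1)^nZ_n]$ form the stationary Markov chain*
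$$X_{n+1}=\frac{\eta_{n+1}}A+\frac1{X_n}, \tag{6}$$
*where the $\eta_n$ are independent standard exponential variables. Its stationary density is $e^{-A(X+1/X)}/[2K_1(2A)]$, with $K_j$ the modified Bessel function. Jointly with the positions,*
$$\tau_n/t_c\to\big(1+(-1)^na/x_0\big)\,|Z_{n+1}-Z_n|$$
*in law. Moreover, for $\ell\ge0$,*
$$P(|Z_{n+1}-Z_n|>\ell)=\frac{e^{\ell/2}K_1(2Ae^{\ell/2})}{K_1(2A)},\qquad \frac T{t_c}\to\frac{2K_0(2A)}{AK_1(2A)}. \tag{7}$$

Iterating Eq. (6) gives a continued fraction with exponential entries. This continued fraction and its law are known from Dyson's disordered chain [10] and from Letac and Seshadri [11]. Theorem 2 identifies it with the turning points of the collapsing orbit.

As $A\to0$, the limiting period is $4\ln(1/A)-4\gamma_E+o(1)$, which is the DMC value corrected by Euler's constant. At the predicted collapse it is $2K_0(2)/K_1(2)\approx1.63$, and it is analytic in $A$.

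## V. Threshold of the oscillation

A finite mean period does not distinguish an oscillation from memoryless switching. Following Thomas and Lindner [12], we ask whether the slowest relaxation mode is complex. Consider
$$C_{\sigma,\varepsilon}(t)=\mathbb E\big[\operatorname{sgn}(y(0)-y_c)\,\operatorname{sgn}(y(t_ct)-y_c)\big].$$

**Theorem 3.** *In the critical limit, $C_{\sigma,\varepsilon}$ converges pointwise to a function $C_A$ that depends only on $A$. Its Laplace transform extends to a meromorphic function $\hat C_A$ with infinitely many poles. There is a constant $A_c$, with*
$$1.728<A_c\le\sqrt3=1.732\ldots,$$
*for which the following hold.*

*(i) If $A<A_c$, no pole is real, and $C_A$ changes sign infinitely often. Hence the number of sign changes of $C_{\sigma,\varepsilon}$ tends to infinity.*

*(ii) If $A\ge A_c$, there is a real pole, and every other pole has strictly smaller real part.*

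The threshold is the same for both nonlinearities and all $|a|<x_0$. The system thus still oscillates for $1\le A<A_c$, where the DMC gives no orbit.

## VI. Conclusions and discussions

We have described the SISR orbit through its collapse. The two deterministic transition positions are replaced by two independent random ones, conditioned on their order. At the predicted collapse, the orbit has height of order $\sigma$ and period of order $\sigma/\varepsilon$. The sharp change comes later, at $A_c$, where the slowest mode of the limiting correlation becomes real.

The results are asymptotic, and we have not computed the error constants at moderate values such as $\varepsilon=0.05$. The statements about poles concern $C_A$; we do not prove convergence of the Fokker-Planck spectrum of Eq. (1). The oddness of $f$ makes the two barrier slopes equal in magnitude at $y=0$. The threshold for unequal slopes remains open.

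## Appendix A: The frozen fast subsystem

In Appendices A–C, Assumption H holds and $\sigma$ is small. We write $O(\delta)$ for $O(\varepsilon^\kappa)$ with some $\kappa>0$, which may decrease from line to line. Thus $e^{-c/\sigma}=O(\delta)$, and powers of $1/\sigma$ are absorbed in $O(\delta)$. The notation $O(\varepsilon^\infty)$ means $O(\varepsilon^n)$ for every $n$. Statements for the right branch follow from the symmetry $(x,y,a)\to(-x,-y,-a)$.

The generator is $L=L_y+\varepsilon(x+a)\partial_y$, where $L_y=\frac\sigma2M\partial_xM^{-1}\partial_x$. The function $M$ decreases up to $x_l$, increases up to $x_m$, and decreases on $[x_m,1]$. Hence, uniformly in $y\in I$,
$$R\ge c\sqrt\sigma M(x_m),\qquad q\le\frac{2M}R\ \text{ on }[-1,x_m],\qquad 1-q\le\frac{2M}R\ \text{ on }[x_m,1]. \tag{A1}$$
Since $|\partial_xU|\ge1$ for large $|x|$, we also have, for each $k\ge0$,
$$\int_{-\infty}^s(1+|z|)^k\frac{M(s)}{M(z)}\,dz\le C_k(1+|s|)^k,\qquad s\le x_l. \tag{A2}$$
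Finally,
$$\partial_y\ln M=2x/\sigma,\qquad |\partial_y\ln q|,\ |\partial_y\ln(1-q)|\le4/\sigma\ \text{ on }(-1,1). \tag{A3}$$

By (A1) and Laplace's method, the normalized weight $\rho_l$ has bounded moments and has mass $O(\delta)$ outside any fixed neighborhood of $x_l$. Uniformly on $I$, $T_l$ is therefore asymptotic to the Kramers time, and $v_l=-\langle x+a\rangle_l\to|x_l+a|\ge c$. By (A3), the quantities $\sigma\partial_y\ln R$, $\sigma\partial_y\ln\int\rho_l$ and $\sigma\partial_yv_l$ tend to $2x_m$, $-2x_l$ and $0$. Consequently,
$$\sigma(\ln h_l)'\to-2S_l,\qquad \sigma(\ln h_r)'\to2S_r,\qquad \varepsilon\|h_\theta\|_{C^1(I)}=O(\delta). \tag{A4}$$
In particular, $h_l$ decreases and $h_r$ increases.

For a fixed continuous $G(x)$ of at most linear growth, and for $x\le1$, put
$$\mathcal I_G(x)=\frac2\sigma\int_{-1}^x\!\int_{-\infty}^sG(z)\frac{M(s)}{M(z)}\,dz\,ds,\qquad u=\frac{\mathcal I_1}{T_l},\qquad w_G=\mathcal I_{G-\langle G\rangle_l}.$$
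Then $L_y\mathcal I_G=G$, and Fubini's theorem gives $\mathcal I_G(1)=T_l\langle G\rangle_l$. Hence $u(-1)=0$, $u(1)=1$ and $w_G(\pm1)=0$.

**Lemma 1.** *Uniformly for $y\in I$ and $x\le1$,*
$$|u|+|\partial_yu|\le O(\delta)(1+|x|)^2+C\sigma^{-1}\mathbf 1_{x\ge-1},\qquad |w_G|+|\partial_yw_G|\le C\sigma^{-3}(1+|x|)^3.$$

*Proof.* For $s\le x_l$, (A2) and $1/T_l=O(\delta)$ give $\partial_xu(s)=O(\delta)$. For $x_l\le s\le-1$, we have $0\le\partial_xu(s)\le M(-1)/R=O(\delta)$. On $[-1,1]$, $0\le u\le1$. By (A3), a $y$-derivative inserts a factor at most $C(1+|s|+|z|)/\sigma$ in these positive integrals. This factor is controlled by (A2) and the moments of $\rho_l$.

For $w_G$, let $\tilde G=G-\langle G\rangle_l$, and note that $\partial_y\tilde G=O(1/\sigma)$. Use (A2) when $s\le x_l$. When $x_l\le s\le1$, the identity $\int\tilde G\rho_l=0$ turns the inner integral into
$$\int_{-\infty}^s\tilde G(z)\frac{M(s)q(z)}{M(z)}\,dz-\int_s^1\tilde G(z)\frac{M(s)(1-q(z))}{M(z)}\,dz.$$
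Both kernels are supported in a bounded set and are at most $C/\sqrt\sigma$. For the first, use (A1) if $z\le x_m$, and $M(s)\le M(z)$ otherwise. For the second, use (A1) if $z\ge x_m$, and $M(s)\le M(z)$ otherwise. By (A3), a $y$-derivative costs a factor $C/\sigma$. ∎

## Appendix B: Estimates for the stationary process

**Moments and ergodicity.** Let $V=1+\varepsilon(x+a)^2+y^2+\varepsilon(x+a)\tanh y$. Then
$$LV/\varepsilon\le2(x+a)f+|f|+\varepsilon(x+a)^2+\sigma-y\tanh y\le C-x^2-|y|.$$
The process is thus nonexplosive and has an invariant law. By Girsanov's theorem, its transition laws are equivalent to those of the system with no drift in $x$, which are nondegenerate Gaussians. Doob's theorem [13] gives uniqueness and ergodicity.

Since $\sigma(\partial_xV)^2\le C\varepsilon V$, we have $LV^n\le\varepsilon(C_n-V^{n-1})$. Also $Lx^{2n}\le C_n(1+y^{2n})-x^{2n}$. Hence every stationary moment of $(x,y)$ is bounded uniformly in $\sigma$ and $\varepsilon$.

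**Confinement.** Choose $b_0\in(0,b)$ with $W_r(b_0)<c_1$, and freeze $M$ at $y=b_0$. Let $\bar x$ be the mean of $x$ with weight $1/M$. The left well is the deeper one, so $\bar x+a\le-c$. Define $\chi(0)=0$ and
$$\chi'(s)=\frac2\sigma\int_s^\infty(z-\bar x)\frac{M(s)}{M(z)}\,dz=\frac2\sigma\int_{-\infty}^s(\bar x-z)\frac{M(s)}{M(z)}\,dz\ge0.$$
Then $L_{b_0}\chi=\bar x-x$. For $z\ge s\ge x_l$, we have $M(s)/M(z)\le e^{W_r(b_0)/\sigma}$. Using the first integral for $s\ge x_l$ and the second otherwise gives $\varepsilon|\chi|\le O(\delta)(1+x^2)$.

Fix $b_0\le s<s'$, and let $\Psi'$ increase smoothly from $0$ to $1$ across $[s,s']$. Because $(y-b_0)\Psi'\chi'\ge0$,
$$L\big[\Psi(y)+\varepsilon\Psi'(y)\chi(x)\big]\le\varepsilon(\bar x+a)\Psi'+\varepsilon^2(x+a)\Psi''\chi.$$
Stationarity and Hölder's inequality give $\mathbb P(y\ge s')\le C_{n,s,s'}\,\varepsilon^\kappa\,\mathbb P(y\ge s)^{1-1/n}$, with $\kappa$ independent of $n,s,s'$. Iterating over $n$ adjacent intervals yields the exponent $\kappa n/2$. Hence
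$$\mathbb P(|y|\ge b_1)=O(\varepsilon^\infty)\qquad\text{for each }b_1>b_0. \tag{B1}$$
Fix a smooth cutoff $0\le\zeta(y)\le1$, supported inside $I$ and equal to $1$ near $[-b_0,b_0]$.

**One sojourn.** Let $\nu=1/T$. Applying Itô's formula to the stationary process $\mathbf 1_{\theta=l}\Phi(x,y)$ gives
$$\nu\,\mathbb E_0[\Phi(1,Y_1)-\Phi(-1,Y_0)]=\mathbb E[L\Phi;\theta=l]. \tag{B2}$$
We use this for functions that are bounded at $x=\pm1$ and have derivatives of polynomial growth. They may also depend on the transition positions known at the start of the sojourn.

Taking $\Phi=\psi(y)(x+1)$ with $\psi\ge0$ shows that $\nu\le C$ and that $\nu\,\mathbb P_0(|Y_n|\ge b_1)=O(\varepsilon^\infty)$. Taking $\Phi=\zeta w_G$ gives
$$\mathbb E[\zeta\,(G-\langle G\rangle_l);\theta=l]=O(\delta). \tag{B3}$$
Choose $0\le G\le1$ equal to $1$ on $[-1,1]$ and to $0$ near $x_l(I)\cup x_r(I)$. Applied to both labels, Eq. (B3) then gives $\mathbb P(|x|\le1)=O(\delta)$.

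From now on, functions on $I$ are extended by zero and may depend on $\sigma$ and $\varepsilon$. Call $G$ *small* if $\varepsilon\|G\|_{C^1(I)}=O(\delta)$. Call $\psi$ *tame* if $\|\psi\|_{C^1(I)}$ is bounded by a power of $1/\sigma$ and $\psi'$ is small. Define the fluxes
$$j_\theta(G)=\varepsilon\,\mathbb E[v_\theta(y)G(y);\ \text{the label is }\theta].$$

**Lemma 2.** *Suppose that $F$ and $F'$ are small and that $\|\varphi-F\|_{C^1(I)}$ is bounded by a power of $1/\sigma$. Then*
$$\nu\,\mathbb E_0[\varphi(Y_1)-F(Y_0)]=j_l\big(h_l(\varphi-F)-F'\big)+O(\varepsilon\delta),$$
$$\nu\,\mathbb E_0[\varphi(Y_2)-F(Y_1)]=j_r\big(h_r(\varphi-F)+F'\big)+O(\varepsilon\delta).$$
*The functions may depend on earlier transition positions, provided the bounds are uniform.*

*Proof.* We use a perturbed test function, in the manner of Ref. [14]. Put $w=w_{x+a}$ and $\Phi=F+(\varphi-F)u-\varepsilon F'w$. This equals $F$ at $x=-1$ and $\varphi$ at $x=1$, and
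$$L\Phi=\varepsilon v_l[h_l(\varphi-F)-F']+\varepsilon(x+a)\,\partial_y[(\varphi-F)u-\varepsilon F'w].$$
Apply (B2) to $\zeta\Phi$. The last term contributes $O(\varepsilon\delta)$, by Lemma 1, the moment bounds and $\mathbb P(|x|\le1)=O(\delta)$. The cutoff changes both sides by $O(\varepsilon^\infty)$. ∎

## Appendix C: Proofs of Theorems 1 and 2

**The flux.** Apply Lemma 2 with $\varphi=F$ equal to an antiderivative of a small $G$. Since $Y_2$ and $Y_0$ have the same law,
$$j_l(G)=j_r(G)+O(\varepsilon\delta). \tag{C1}$$
For tame $\psi$, the function $h_\theta\psi$ is small. Taking $F=0$ and using (C1) gives
$$\nu\,\mathbb E_0\psi(Y_1)=j_l(h_l\psi)+O(\varepsilon\delta),\qquad \nu\,\mathbb E_0\psi(Y_0)=j_l(h_r\psi)+O(\varepsilon\delta). \tag{C2}$$
Comparison with the case $\varphi=F=\psi$ yields
$$j_l(\psi'+\beta\psi)=O(\varepsilon\delta),\qquad \beta=h_l-h_r. \tag{C3}$$

We solve this relation by Stein's method [15]. Let $J(y)=P(\hat Y_l<y<\hat Y_r)$, extended continuously to $I$, so that $J'=\beta J$. Let $G$ be small and bounded by a power of $1/\sigma$. Put $\tilde G=G-\int GJ/\int J$ and
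$$\psi(y)=\frac1{J(y)}\int_{-b}^y\tilde GJ=-\frac1{J(y)}\int_y^b\tilde GJ.$$
Since $\beta$ decreases, $J(s)/J(y)\le e^{\beta(y)(s-y)}$. Use the first integral where $\beta\ge0$ and the second elsewhere. This gives $|\psi|\le2b\|\tilde G\|_\infty$ and $|\beta\psi|\le\|\tilde G\|_\infty$. Because $\psi'=\tilde G-\beta\psi$ and $\psi''=G'-\beta'\psi-\beta\psi'$, the function $\psi$ is tame. Equation (C3) now says that $j_l(\tilde G)=O(\varepsilon\delta)$.

Let $g=1/v_l+1/v_r$. By (B1) and (C1), $j_l(g)=\varepsilon+O(\varepsilon\delta)$, which fixes the normalization. Thus
$$j_l(G)=\varepsilon\frac{\int GJ}{\int gJ}+O(\varepsilon\delta). \tag{C4}$$

**The period.** Since $h_r$ can be exponentially large, we cannot insert (C4) directly into (C2). Let $\omega$ be a smooth step in $y/\sigma$, from $0$ at $y=-\sigma$ to $1$ at $y=\sigma$. For tame $\varphi$, put
$$G=h_r\varphi+(\omega\varphi)'+\beta\omega\varphi=(\omega\varphi)'+[\omega h_l+(1-\omega)h_r]\varphi.$$
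By (C2) and (C3), $\nu\,\mathbb E_0\varphi(Y_0)=j_l(G)+O(\varepsilon\delta)$.

Let $h_0=\min_\theta h_\theta(0)$. Since $T_l(0)=T_r(0)$, Eq. (A4) bounds the last bracket by $Ch_0$. Hence (C4) applies to $G/(1+h_0)$. Also
$$\int GJ=\int h_r\varphi J+\varphi(b)J(b)=E[\varphi(\hat Y_r);\hat Y_l<\hat Y_r].$$
Therefore
$$\nu\,\mathbb E_0\varphi(Y_0)=\varepsilon\frac{E[\varphi(\hat Y_r);\hat Y_l<\hat Y_r]}{\int gJ}+O\big(\varepsilon\delta(1+h_0)\big). \tag{C5}$$
The probability $P_*=P(\hat Y_l<\hat Y_r)$ satisfies $P_*\ge\max J$ and $2P_*\ge\int(h_l+h_r)J\ge h_0\int J$. Thus $P_*/\int gJ\ge c(1+h_0)$. Taking $\varphi=1$ gives
$$\nu=(1+O(\delta))\,\frac{\varepsilon P_*}{\int gJ}\ge c\varepsilon(1+h_0),$$
which is Eq. (5). Dividing (C5) by $\nu$ gives, for tame $\varphi$,
$$\mathbb E_0\varphi(Y_0)=E[\varphi(\hat Y_r)\mid\hat Y_l<\hat Y_r]+O(\delta). \tag{C6}$$

**The next transition.** For tame $\varphi$, let
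$$F(y)=E[\varphi(\hat Y_l)\mid\hat Y_l<y]=\varphi(y)-\int_{-b}^y\varphi'(s)\,e^{-\int_s^yh_l}\,ds.$$
Then $F'=h_l(\varphi-F)$. Since $h_l$ decreases, $|F'|\le\|\varphi'\|_\infty$. Also $F''=(\ln h_l)'F'+h_l(\varphi'-F')$, so $F$ is tame. Lemma 2 and $\nu\ge c\varepsilon$ give
$$\mathbb E_0[\varphi(Y_1)-F(Y_0)]=O(\delta), \tag{C7}$$
even when $\varphi$ depends on $Y_0$ and earlier positions.

For a function of two variables with $\|\varphi\|_{C^2}\le1$, let $F(y;s)$ correspond to $\varphi(s,\cdot)$. The same formula bounds $\partial_sF$, $\partial_s^2F$ and $\partial_y\partial_sF$. Hence $y\mapsto F(y;y)$ is tame, and (C6) and (C7) give Eq. (4). This proves Theorem 1. ∎

**The critical limit.** By the Kramers asymptotics and (A4), the rescaled rates $\sigma h_r/(2x_0)$ and $\sigma h_l/(2x_0)$ converge locally uniformly to $Ae^z$ and $Ae^{-z}$. Their logarithmic derivatives in $z$ are bounded away from zero throughout $I$. This justifies dominated convergence for their tails and for $J$.

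The rescaled $\hat Y_r$ and $\hat Y_l$ thus converge to $\ln(\eta/A)$ and $-\ln(\eta'/A)$, with independent standard exponentials $\eta,\eta'$. Also $J\to e^{-2A\cosh z}$ and $g\to2x_0/(x_0^2-a^2)$. Equation (7) follows from Theorem 1 and the identities
$$P(\eta\eta'>s^2)=2sK_1(2s),\qquad \int_{\mathbb R}e^{-2A\cosh z}\,dz=2K_0(2A).$$
The density of $Z_0$ is proportional to $e^{z-2A\cosh z}$, and so is that of $-Z_1$.

Smooth compactly supported functions of $z$ are tame. By induction, Eq. (C7) and its mirror image give convergence to a Markov chain. In this chain $A(e^{-Z_1}-e^{-Z_0})$, $A(e^{Z_2}-e^{Z_1}),\dots$ are standard exponentials independent of the past. This is Eq. (6).

During a left sojourn, $y(t)$ differs from $Y_0-\varepsilon(x_0-a)t$ by at most $\varepsilon\int_0^{\tau_0}|x+x_0|\,dt$. The cycle average of this bound is $\varepsilon T\,\mathbb E[|x+x_0|;\theta=l]$, and $\varepsilon T=O(\sigma)$. By (B3), the last expectation is at most $C\,\mathbb E[\zeta|y|;\theta=l]+o(1)$. This tends to zero by (C4) with $G=y^2$.

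The deviation is therefore $o(\sigma)$ in mean, and the same holds on the right branch. This proves the statement about $\tau_n$. It also proves that the rescaled path converges in law, locally uniformly, to the piecewise linear path through the $Z_n$. ∎

## Appendix D: The limiting correlation function

Auxiliary symbols are assigned afresh in Appendices D and E.

**Convergence.** The rescaled cycle length converges in law, and by Eq. (7) its mean converges to the mean of the limit. It is therefore uniformly integrable. Write the stationary correlation as $\nu$ times the expected integral over one cycle. Since the limiting path spends no time at $z=0$, we obtain $C_{\sigma,\varepsilon}(t)\to C_A(t)$, the stationary autocorrelation of $\operatorname{sgn}z$ for the limit.

The limiting process reverses with probability $Ae^z$ per unit distance when moving up, and $Ae^{-z}$ when moving down. Its excursions from zero are independent. Each covers equal distances up and down, at inverse speeds $1\mp a/x_0$, so its duration equals its total length. We may therefore take both speeds to be $1$.

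Thus $\operatorname{sgn}z$ is a symmetric alternating renewal process that depends only on $A$. Let $r(z,\lambda)$ be the Laplace transform of the return time to level $z$, starting upward, and let $\bar\tau$ be the mean return time at $z=0$. In the stationary process, the first sign change has transform $(1-r(0,\lambda))/(\bar\tau\lambda)$. Summing over the sign changes gives
$$\hat C_A(\lambda)=\frac1\lambda-\frac2{\bar\tau\lambda^2}\,\frac{1-r(0,\lambda)}{1+r(0,\lambda)}. \tag{D1}$$

**Continuation.** Put $p(z)=A\cosh z$. The backward equations are
$$F_\pm'=\pm\lambda F_\pm+Ae^{\pm z}(F_+-F_-).$$
We construct a solution by solving, for $G=e^{\lambda z}F_-$ and $D=e^{\lambda z}(F_+-F_-)$,
$$G(z)=1-\int_z^\infty Ae^{-s}D(s)\,ds,\qquad D(z)=-2\lambda\int_0^\infty e^{-2\lambda t-2[p(z+t)-p(z)]}\,G(z+t)\,dt. \tag{D2}$$
For $|\lambda|\le\Lambda$, choose $z_\Lambda=O(\ln\Lambda)$ with $p'(z_\Lambda)\ge2\Lambda$ and $Ae^{-z_\Lambda}\le1/2$. On $[z_\Lambda,\infty)$ we have $\|D\|_\infty\le\|G\|_\infty$, so (D2) is a contraction for $G$. Continue its unique bounded solution to $z=0$. Then $F_\pm(0)$ are entire in $\lambda$. By Gronwall's inequality they are at most $e^{C\Lambda\ln\Lambda}$ for large $\Lambda$, so they have order at most one.

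For $\lambda>0$, the functions $F_\pm$ are bounded on $z\ge0$, and optional stopping gives $F_+=rF_-$. Hence (D1) is meromorphic. Its singularity at $0$ is removable, since $r(0,\lambda)=1-\bar\tau\lambda+O(\lambda^2)$. The values $F_\pm(0)$ cannot both vanish, so the poles are exactly the zeros of
$$\Delta(\lambda)=F_+(0)+F_-(0).$$

**Existence of poles.** For $\lambda>0$, we have $G'=-Ae^{-z}(1-r)G$. Therefore
$$\ln\Delta(\lambda)-A=\ln(1+r(0,\lambda))-A\int_0^\infty e^{-z}r(z,\lambda)\,dz, \tag{D3}$$
which tends to zero as $\lambda\to+\infty$.

A return requires a reversal, so $r(0,\lambda)\le A/(\lambda-1)$ for $\lambda>1$. One reversal within time $1/\lambda$, followed by none on the way back, gives $r(z,\lambda)\ge ce^z/\lambda$ for $0\le z\le\ln\lambda$. Thus (D3) is at most $(C-c\ln\lambda)/\lambda<0$ for large $\lambda$.

It follows that $\Delta$ is nonconstant and has a finite nonzero limit at $+\infty$. A polynomial times an exponential cannot behave in this way. By Hadamard's theorem, $\Delta$ has infinitely many zeros.

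**Schrödinger form.** The function $\psi=e^{-p}(F_+-F_-)$ satisfies
$$-\psi''+[(p+\lambda)^2+p-A^2]\psi=0,\qquad \psi'(0)=\lambda e^{-A}\Delta(\lambda). \tag{D4}$$
For $\lambda\ne0$ it is nontrivial, and $|\psi|+|\psi'|\le Ce^{-p+Cz}$ on $z\ge0$. The real part of the potential tends to $+\infty$, so the solution that is square integrable at $+\infty$ is unique up to a factor. Hence the poles are exactly the $\lambda\ne0$ for which (D4) has a nonzero even solution in $L^2(\mathbb R)$.

Multiply (D4) by $\bar\psi$, integrate and take imaginary parts. Every nonreal pole then satisfies
$$\operatorname{Re}\lambda=-\frac{\int p|\psi|^2}{\int|\psi|^2}<-A. \tag{D5}$$

## Appendix E: The threshold

**Real poles.** For real $\mu$, let $e(A,\mu)$ be the lowest eigenvalue of
$$Q_\mu=-\partial_z^2+(p-\mu)^2+p-A^2.$$
The ground state is even and positive. The function $e$ is continuous, is positive for $\mu\le0$, and tends to infinity as $|\mu|\to\infty$, locally uniformly in $A$. Hence a real pole exists if and only if $\min_\mu e\le0$. In that case the largest real pole is $-\mu_*$, where $\mu_*$ is the first zero of $e$.

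For fixed $s$, the operator
$$A^{-2}Q_{As}=-A^{-2}\partial_z^2+(\cosh z-s)^2+A^{-1}\cosh z-1$$
decreases with $A$. The set of $A$ with a real pole is therefore closed and contains every larger value. Call its infimum $A_c$.

**Location of $A_c$.** We use Barta's observation [16] that a fixed sign of $Q_\mu\phi/\phi$, for a positive decaying $\phi$, determines the sign of $e$. This follows by pairing with the ground state. The trial functions are suggested by the exactly solvable cases of Razavy's potential [17].

For $\mu\le1$, the choice $\phi=e^{-p}$ gives $Q_\mu\phi/\phi=\mu^2+2(1-\mu)p>0$. For $j=\mu-1>0$, take $\gamma=1+1/(2j)$ and $\phi=e^{-p}(p+\gamma)^j$. Using $p''=p$ and $p'^2=p^2-A^2$, we find
$$\frac{Q_\mu\phi}\phi=\frac j{p+\gamma}\Big[B(j)-2A^2+\frac{(j-1)(A^2-\gamma^2)}{p+\gamma}\Big],\qquad B(j)=2j+2+\frac3{2j}+\frac1{2j^2}.$$
At $j=1$ the bracket is $6-2A^2$. Thus $A_c\le\sqrt3$, and $\mu_*\le2$ when $A\ge\sqrt3$.

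Now let $1.728\le A\le\sqrt3$. The function $B$ is convex, and we distinguish three ranges.

- For $0<j<1$, we have $B\ge6+(1-j)/2$. The last term in the bracket is at least $-(1-j)(A-\gamma)_+\ge-(1-j)/4$. The bracket is positive.
- For $j\ge5/4$, the last term is nonnegative and $B\ge B(5/4)=6.02$. The bracket is positive.
- For $1\le j\le5/4$, the last term is nonnegative. The tangent at $j=1.1$, where $B=5.9768\ldots$ and $B'=0.0090\ldots$, gives $B>5.975>2(1.728)^2$.

Hence $A_c>1.728$, and $\mu_*<9/4$ for all $A\ge A_c$.

**Proof of Theorem 3(i).** Landau's theorem [18] states that, for a function eventually of one sign, the abscissa of convergence of its Laplace transform is either $-\infty$ or a singular point. For $A<A_c$, $\hat C_A$ has poles but no real ones, so both alternatives fail. Thus $C_A$ changes sign infinitely often. Pointwise convergence transfers any finite number of sign changes to $C_{\sigma,\varepsilon}$.

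**Proof of Theorem 3(ii).** Write $\mu=\mu_*$. If $\mu\le A$, Eq. (D5) proves the claim. Otherwise, the bounds above give
$$1.728<A<2,\qquad 0<\mu-A<0.522.$$
Let $\Phi$ be the ground state of $Q_\mu$. On $z\ge0$, put $u=p-\mu$ and $m=-\Phi'/\Phi$. Then
$$m'=m^2-u^2-p+A^2,\qquad m(0)=0. \tag{E1}$$
Substituting $t=s/(2p'(z))$ in the integral for $D$ in (D2), and in its $z$-derivative, gives $D'/D\to-1$. Since $\Phi\propto e^{-p+\mu z}D$, it follows that $m-u\to1$ as $z\to\infty$.

Using $\Phi$ as a trial function for $e(A,\mu-s)>0$, and letting $s\downarrow0$, gives
$$\int_0^\infty u\,\Phi^2\ge0. \tag{E2}$$

*Step 1: $m>\alpha p'$ for $z>0$, where $\alpha=A-6/5\in(0,1)$.* The function $n=m-\alpha p'$ satisfies $n(0)=0$ and
$$n'=(m+\alpha p')\,n-\Pi(p),\qquad \Pi(p)=(p-\mu)^2+(1+\alpha)p-A^2-\alpha^2(p^2-A^2).$$
The quadratic $\Pi$ is strictly convex, and $\Pi(A)=(\mu-A)^2-A/5<0$. Hence $n\exp[-\int_0^z(m+\alpha p')]$ first increases from zero and then decreases. It is positive for large $z$, so it is positive for all $z>0$.

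*Step 2: $u/m$ increases where $u>0$.* Let $N=p'm-um'=m^2(u/m)'$. At a zero of $N$ with $u>0$, Eq. (E1) and its derivative give
$$-N'=m\Big(\frac{2p'^2}u-p\Big)+p'(p+\mu-2A^2).$$
Here $p>\mu>A$ and $p'^2\ge u(p+\mu)$. Step 1 then yields
$$-N'\ge p'\big[(3\alpha+2)\mu-2A^2\big]>0,$$
because $3\alpha+2>2A$.

If $N$ were nonpositive anywhere in $\{u>0\}$, it would thus be negative from there on. This is impossible, since $m-u\to1$ forces $u/m\to1$ from below. In particular, $u/m<1$ for all $z>0$.

*Step 3: an energy identity.* Define
$$k(z)=\frac2{\Phi(z)^2}\int_z^\infty u\,\Phi^2.$$
This is the average of $u/m$ over $(z,\infty)$ with weight $2m\Phi^2=-(\Phi^2)'$, so $k<1$. By (E2) and the monotonicity of $u$, we have $k(0)\ge0$ and $k>0$ for $z>0$. By Step 2, $k'=2mk-2u\ge0$. For large $z$, the relation $m-u\to1$ gives $1-k\ge ce^{-z}$.

Suppose that $\lambda=-\mu+\zeta$ is a pole, with $\zeta\ne0$ and $\operatorname{Re}\zeta\ge0$. Let $\psi$ be its even solution of (D4), and put $X=\psi/\Phi$ and $Y=-X'/\zeta$. Then $Y'=2mY-(\zeta+2u)X$ and $Y(0)=0$. Introduce
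$$\xi=Y-kX,\qquad \chi=\frac{X-kY}{1-k^2},\qquad \Gamma=2mk+k'\,\frac{1+k^2}{1-k^2},$$
so that $\Gamma>0$ for $z>0$. Differentiation gives
$$\xi'=2m\xi-\zeta(1-k^2)\chi,\qquad \chi'=-\frac{\zeta+\Gamma}{1-k^2}\,\xi.$$
Integrate the derivative of $\Phi^2\operatorname{Re}(\xi\bar\chi)$ over $(0,\infty)$. The boundary term at infinity vanishes by the decay of $\psi$ and $\psi'$. We obtain
$$-\frac{k(0)|\psi(0)|^2}{1-k(0)^2}=\int_0^\infty\Phi^2\Big[(1-k^2)\operatorname{Re}\zeta\,|\chi|^2+\frac{\operatorname{Re}\zeta+\Gamma}{1-k^2}\,|\xi|^2\Big]dz.$$
The left side is nonpositive, so $\xi\equiv0$. The equation for $\xi$ then gives $\chi\equiv0$, and hence $\psi\equiv0$, a contradiction. This completes the proof of Theorem 3. ∎
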